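# Multiple-root finders of best possible accuracy for inexact function values

Claude

*Autonomous unpublished manuscript*

**Abstract** The eighth- and sixteenth-order convergence theorems for zeros of known multiplicity $m\ge2$ assume exact function values. If the values carry an absolute error $\delta$, those schemes can stall at a distance of order $\delta^{1/m}$ from the zero. We construct a derivative-free family with $n$ evaluations per step which overcomes this limit. It needs $m$, $\delta$ and one parameter that is large enough in terms of a bound on the function. From a small error $e$, it keeps the order $2^{n-1}$ as long as $\delta=O(e^{(m+1)2^{n-2}})$, and its iterates reach the accuracy $O(\delta^{n/(m+n-1)})$. We determine its error for all intermediate precisions and prove that no deterministic step using $n$ inexact values of $f$ does better in the worst case, up to a constant factor. For $m,n\ge3$ we also find the exact exponent of the limiting accuracy when values of $f$ and $f'$ may be mixed freely.

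**Keywords** Nonlinear equations, multiple roots, optimal iterative methods, inexact evaluations, attainable accuracy.

## 1 Introduction

Let $\xi$ be a zero of known multiplicity $m\ge2$ of an analytic function $f$. The classical way to improve an approximation $x$ of $\xi$ is the second-order step of Schröder [1],

$$\hat x=x-m\frac{f(x)}{f'(x)}.\tag{1}$$

Multipoint methods aim at the order $2^{n-1}$ with $n$ evaluations. For simple zeros, Kung and Traub [2] attained this order and conjectured that it is maximal without memory. Colbrook [3] has recently proved their conjecture.

For multiple zeros, Behl, Cordero, Motsa and Torregrosa [4] proposed the family

$$y=x-m\frac{f(x)}{f'(x)},\qquad z=y-\frac{f(x)}{f'(x)}\,uQ(h),\qquad \hat x=z-\frac{f(x)}{f'(x)}\,utG(h,t),\tag{2}$$

where $u=(f(y)/f(x))^{1/m}$, $t=(f(z)/f(y))^{1/m}$ and $h=u/(a_1+a_2u)$. Their main theorem gives conditions on the weights $Q$ and $G$ under which these four evaluations yield order eight. Derivative-free eighth-order schemes [5] and sixteenth-order schemes [6] followed. Petković and Petković [7] showed how such methods arise by applying a method for simple zeros to $f^{1/m}$. This gives every order $2^{n-1}$, provided that the right branches of the roots are taken. Ralević and Ćebić [8] exhibited cases in which root-ratio methods lose their order.

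All these convergence theorems assume exact values, and at a multiple zero this is a serious restriction. Suppose that $f$ is computed with absolute error $\delta$. Wherever $|f(x)|\le\delta$, the computed value may be zero, and then (1) and (2) make no progress. This is the familiar attainable accuracy $\delta^{1/m}$ [9]. The known ways around it use more information: the derivative $f^{(m-1)}$, the coefficients of a polynomial [10], or a contour quadrature whose number of nodes grows with the accuracy [11].

In this paper we remove the assumption of exact values while keeping the number of evaluations fixed. For four evaluations and $e=|x-\xi|$, a full step of the proposed scheme satisfies

$$|\hat x-\xi|\le C\max\Big\{e^8,\ \big(e^{4(m-1)}\delta\big)^{\frac1m},\ \big(e^{m-1}\delta\big)^{\frac2{m+1}},\ \delta^{\frac4{m+3}}\Big\}\tag{3}$$

for small $e$ and $\delta$, provided that its parameter is large enough for the given $f$. For $\delta=0$ this is the eighth-order estimate of [4], here with prescribed branches and no derivative. The orders at $\delta=0$ are not new. What is new, as far as we know, is the dependence on $\delta$ and the proof that it is best possible for every $n$.

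The construction uses Schröder's function $f^{1/m}$ and the inverse interpolation of [2]. The nodes are kept at a controlled distance from the zero, so that truncation and data errors balance, as in numerical differentiation. The lower bounds use perturbations that vanish at earlier nodes, an idea found in Brent, Winograd and Wolfe [12] and also used in [3]. Sampling $f'$ at zeros of orthogonal polynomials was used for exact data by Brent [13].

Section 2 presents the family, its convergence theorem and special cases. Section 3 proves the matching lower bound. Section 4 treats arbitrary mixtures of values of $f$ and $f'$. Section 5 compares the resulting accuracies, and Section 6 concludes.

## 2 Development of the family

Fix $m\ge2$, $n\ge2$ and $M\ge2$, and let $\mathbb D$ be the open unit disc. Let $\mathcal F$ be the class of functions

$$f=g^m,\qquad g(z)=(z-\xi)\varphi(z),\qquad |\xi|\le\tfrac12,$$

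where $\varphi$ is analytic in $\mathbb D$ and $1/M\le|\varphi|\le M$. After an affine change of variable, every analytic function with a zero of multiplicity $m$ belongs to such a class.

An evaluation at $z$ returns a number $\tilde f(z)$ with $|\tilde f(z)-f(z)|\le\delta$. The bound $\delta$ is known, and the errors are otherwise arbitrary. Arithmetic on the returned numbers is exact.

Put $p_0=0$ and $p_k=2^{k-1}$ for $k\ge1$. With the convention $0^0=1$, define

$$E_n(\varepsilon,\delta)=\max_{0\le k\le n}\big(\varepsilon^{(m-1)p_k}\delta^{\,n-k}\big)^{\frac1{m-1+n-k}},\qquad s_0=\delta^{\frac1{m+n-1}}.\tag{4}$$

This function is nondecreasing in $\varepsilon$, and $E_n(A\varepsilon,\delta)\le A^{p_n}E_n(\varepsilon,\delta)$ for $A\ge1$. For $\varepsilon>0$, the distances from the nodes to the zero will be governed by

$$s=\min_{0\le k\le n}\big(\delta\varepsilon^{-p_k}\big)^{\frac1{m-1+n-k}},\qquad \varepsilon_i=\varepsilon^{p_i-p_{i-1}},\qquad r_i=\max\{\varepsilon_i,s\}.\tag{5}$$

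Thus $r_1,r_2,\dots$ is the sequence $\varepsilon,\varepsilon,\varepsilon^2,\varepsilon^4,\dots$, cut off from below at $s$.

**Lemma 1** *Let $0<\varepsilon\le1$, $0\le\delta\le1$ and $E=E_n(\varepsilon,\delta)$. Then $s\le s_0$ and*

$$E=r_1\cdots r_n,\qquad \delta=s^{m-1}E,\qquad r_1\cdots r_k\le r_{k+1}\quad(1\le k<n).\tag{6}$$

*If $\varepsilon\le s_0$, then $E=s_0^n$.*

*Proof* The term $k=0$ in (5) gives $s\le s_0$. Since the $\varepsilon_i$ do not increase,

$$t^{m-1}\prod_{i=1}^n\max\{\varepsilon_i,t\}=\max_{0\le k\le n}\varepsilon^{p_k}t^{m-1+n-k}\qquad(t\ge0).$$

This function is strictly increasing and equals $\delta$ at $t=s$. For $\delta>0$ we have $\delta/s^{m-1}=E$ by (4) and (5), which proves the two identities. For $\delta=0$ they are immediate.

If $s\le\varepsilon_k$, then $r_1\cdots r_k=\varepsilon^{p_k}=\varepsilon_{k+1}\le r_{k+1}$. Otherwise $r_1\cdots r_k\le r_k=s\le r_{k+1}$. Finally, if $\varepsilon\le s_0$, the displayed function equals $\delta$ at $t=s_0$. Hence $s=s_0$ and $E=s_0^n$. $\square$

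Write $\operatorname{Root}(y;\tau)$ for the $m$-th root of $y$ nearest to $\tau$. Choose a parameter $K>1$, and put $K_1=K_2=1$ and $K_i=K^{2^{i-3}}$ for $i\ge3$.

A step from $x$ begins with

$$x_1=x+Ks_0,\qquad \varepsilon=|\tilde f(x_1)|^{1/m}.\tag{7}$$

If $\varepsilon\le s_0$, the step is *short* and returns $\hat x=x_1$. Otherwise it is *full*. In that case we take any $m$-th root $\gamma_1$ of $\tilde f(x_1)$, form the numbers (5), and compute

$$
\begin{aligned}
&x_2=x_1+\frac\varepsilon K,\qquad \gamma_2=\operatorname{Root}(\tilde f(x_2);\gamma_1),\qquad \alpha=\frac{\gamma_2-\gamma_1}{x_2-x_1},\\
&z_k=\sum_{i=1}^kx_i\prod_{j\le k,\ j\ne i}\frac{\gamma_j}{\gamma_j-\gamma_i}\qquad(2\le k\le n),\\
&x_{k+1}=z_k+h_{k+1},\qquad \gamma_{k+1}=\operatorname{Root}(\tilde f(x_{k+1});\alpha h_{k+1})\qquad(2\le k<n),\\
&\hat x=z_n.
\end{aligned}\tag{8}
$$

Here $h_{k+1}$ is the smallest of the numbers $h=4^lK_{k+1}r_{k+1}$, $0\le l\le k$, for which $(h/2,2h)$ contains none of the $k$ distances $|x_i-z_k|$. It exists because these $k+1$ intervals are disjoint. A full step uses $n$ values of $f$, and nothing is stored between steps.

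**Theorem 1** *There is $K_0=K_0(m,n,M)$ with the following property. For each $K\ge K_0$ there are $C,e_0,\delta_0>0$ such that, for all $f\in\mathcal F$, all $x$ with $e=|x-\xi|\le e_0$, and all $0\le\delta\le\delta_0$:*

*(i) A full step is well defined and satisfies $|\hat x-\xi|\le C\,E_n(e,\delta)$.*

*(ii) A short step satisfies $|\hat x-\xi|\le2Ms_0$. If $\delta>0$ and $e\le2Ms_0$, the step is full.*

*(iii) If $\delta>0$, all but finitely many iterates lie within $C\delta^{n/(m+n-1)}$ of $\xi$.*

*Proof* Constants denoted by $C_0$ depend only on $m,n,M$. Those denoted by $C$ may also depend on $K$. The symbol $o(1)$ refers to $\varepsilon\to0$ with $K$ fixed, uniformly in $f$ and in the errors.

We have $|g'(\xi)|\ge1/M$, and $g$ is uniformly bounded. Hence $g$ is bi-Lipschitz on a disc about $\xi$, and its inverse $\psi$ is analytic and bounded on a disc about $0$. The radii and constants depend only on $M$.

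We also use two elementary facts about roots. If $w\ne0$ and $|y-w^m|\le\delta\le|w|^m/2$, then $y$ has an $m$-th root $\gamma$ with

$$|\gamma-w|\le\delta/|w|^{m-1}.\tag{9}$$

If a root $\gamma$ satisfies $|\gamma/\tau-1|\le1/m$, then $|\arg(\gamma/\tau)|<\pi/m$, so $\gamma=\operatorname{Root}(y;\tau)$.

Consider a full step. Then

$$s_0<\varepsilon\le M(e+Ks_0)+s_0,\tag{10}$$

so $\varepsilon$ is small and $r_1=r_2=\varepsilon$. Put $E=E_n(\varepsilon,\delta)$. Lemma 1 gives

$$\delta/r_i^{m-1}\le E\le\varepsilon r_i\qquad(1\le i\le n).\tag{11}$$

We prove by induction on $k\ge2$ that, for distinct $i,j\le k$,

$$
\begin{gathered}
r_i/C_0\le|x_i-\xi|\le C_0K_ir_i,\qquad |\gamma_i-g(x_i)|\le C_0E,\\
|x_i-x_j|\ge\max\{|x_i-\xi|,|x_j-\xi|\}/C.
\end{gathered}\tag{12}
$$

Since $\delta\le\varepsilon^{m+1}$, we have $|g(x_1)|=\varepsilon(1+o(1))$. Multiplying $g$ by an $m$-th root of unity, we may assume by (9) and (11) that $|\gamma_1-g(x_1)|\le C_0E$.

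Next, $|g(x_2)/g(x_1)-1|\le C_0/K$. For large $K$ and small $\varepsilon$, the root of $\tilde f(x_2)$ given by (9) is therefore the one nearest to $\gamma_1$. Together with $x_2-x_1=\varepsilon/K$, this proves (12) for $k=2$. Since $E\le\varepsilon^2$, it also gives $\alpha=g'(\xi)+o(1)$.

Assume (12) for some $k\le n$. By (11) and the bi-Lipschitz property,

$$|\gamma_i|\le C_0K_ir_i,\qquad |\gamma_i-\gamma_j|\ge\max\{|\gamma_i|,|\gamma_j|\}/C.$$

Thus the weights in the formula for $z_k$ are defined and bounded by $C$.

Replace each $x_i$ in that formula by $\psi(\gamma_i)$. Since $x_i=\psi(g(x_i))$, this changes $z_k$ by at most $CE$. The new sum is the value at $0$ of the polynomial interpolating $\psi$ at $\gamma_1,\dots,\gamma_k$. By Hermite's remainder formula, it differs from $\psi(0)=\xi$ by at most $C_0|\gamma_1\cdots\gamma_k|$. Consequently

$$|z_k-\xi|\le C_0K_1\cdots K_k\,r_1\cdots r_k+CE.\tag{13}$$

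Let $k<n$. Then $K_1\cdots K_k=K_{k+1}/K$. If $K_0$ is large enough, (6), (11) and (13) give

$$|z_k-\xi|\le\big(C_0/K+o(1)\big)K_{k+1}r_{k+1}\le\frac{h_{k+1}}{4m}.$$

Hence $x_{k+1}-\xi=h_{k+1}(1+v)$ with $|v|\le1/(4m)$, which is the first assertion of (12) for $k+1$.

By (9) and (11), $\tilde f(x_{k+1})$ has a root within $C_0E$ of $g(x_{k+1})$. This root equals $\alpha h_{k+1}(1+v+o(1))$, so it is $\gamma_{k+1}$. This is the second assertion.

The choice of $h_{k+1}$ gives $|x_{k+1}-x_i|\ge\frac12\max\{h_{k+1},|x_i-z_k|\}$ for $i\le k$. Since $|z_k-\xi|\le h_{k+1}/8$, the third assertion follows, and the induction is complete.

For $k=n$, (13) gives $|\hat x-\xi|\le CE$. By (10) and Lemma 1,

$$E\le CE_n(\max\{e,s_0\},\delta)=CE_n(e,\delta).$$

This proves (i).

In a short step, $|f(x_1)|\le s_0^m+\delta\le2s_0^m$, so $|x_1-\xi|\le2Ms_0$. If $\delta>0$, $e\le2Ms_0$ and $K>4M$, this contradicts (7). This proves (ii).

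Finally, $E_n(e,\delta)\le\max\{e,s_0\}^2$ by Lemma 1. Choose $e_0$ and $\delta_0$ so that $Ce_0\le\frac12$ and $2Ms_0\le e_0$. A full step then gives an error of at most $\frac12\max\{e,s_0\}$, and a short step gives at most $2Ms_0$. The iterates therefore enter the disc $|x-\xi|\le2Ms_0$ and stay there. In that disc every step is full and has error at most $CE_n(2Ms_0,\delta)=O(s_0^n)$. This proves (iii). $\square$

**Remark 1** If a bound $\rho\ge|x-\xi|$ is known, start the step from $x+\rho$. Then $|x_1-\xi|\ge Ks_0$, so the step is full unless $\delta=0$ and $x_1=\xi$. Its error is $O(E_n(\rho,\delta))$ in all cases. One can also return $x$ itself, so the error $O(\min\{\rho,E_n(\rho,\delta)\})$ is attainable for all small $\rho$ and $\delta$.

### 2.1 Special cases of the proposed family

1. For $n=2$, (8) is the Steffensen-type step $\hat x=x_1-\gamma_1/\alpha$. Its error is $O(e^2+\delta^{2/(m+1)})$, so two values already pass the barrier $\delta^{1/m}$.

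2. For $n=4$ we obtain (3), since the term $k=1$ of (4) is dominated by the others. If $\delta=e^\beta$, a full step has error $O(e^p)$, with $p$ given in Table 1.

**Table 1** Order of the four-point scheme as a function of the precision

| Range of $\beta$ | Order $p$ |
|---|---|
| $\beta\ge4m+4$ | $8$ |
| $2m+4\le\beta\le4m+4$ | $(\beta+4m-4)/m$ |
| $m+3\le\beta\le2m+4$ | $2(\beta+m-1)/(m+1)$ |
| $0<\beta\le m+3$ | $4\beta/(m+3)$ |

## 3 Optimality of the family

By a *method* we now mean any deterministic rule that is given $m,M,\delta$, the starting point $x=0$ and a bound $\rho\ge|\xi|$. It chooses $n$ nodes in $\mathbb D$, each depending arbitrarily on the earlier answers, and then returns $\hat x$. No regularity of the rule is assumed.

**Theorem 2** *Let $0<\rho\le\frac12$ and $0\le\delta\le1$. For every method using $n$ values of $f$, there are $f\in\mathcal F$ with $|\xi|\le\rho$ and errors of size at most $\delta$ for which*

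$$|\hat x-\xi|\ge c\min\{\rho,E_n(\rho,\delta)\},\qquad c=c(m,n)>0.$$

*If $\rho\ge s_0$, the same holds for methods which, like (2), use $f(x)$, $f'(x)$ and then $n-2$ further values of $f$.*

*Proof* We use polynomials $g$ with a zero $|\xi|\le\rho$ and with $|g'-1|\le\frac12$ on $\mathbb D$. For these, $|g(z)/(z-\xi)-1|\le\frac12$, so $g^m\in\mathcal F$.

We first describe how to move the zero. Put $\kappa=1/(2n(n+1)4^n)$. Let $\Omega$ be monic of degree at most $n$, with its zeros in $\mathbb D\setminus\{\xi\}$. For $\xi'\in\mathbb D$ with $|\xi'-\xi|\le\kappa|\Omega(\xi)|$, set

$$g_*(z)=g(z)-g(\xi')\frac{\Omega(z)}{\Omega(\xi')}.\tag{14}$$

Each zero $a$ of $\Omega$ satisfies $|\Omega(\xi)|\le2^{n-1}|\xi-a|$. Hence $|\xi'-\xi|\le\frac12|\xi-a|$, and $|\Omega(\xi')|\ge2^{-n}|\Omega(\xi)|$. Also $|g(\xi')|\le2|\xi'-\xi|$, and $|\Omega'|\le n2^{n-1}$ on $\mathbb D$. It follows that

$$|g_*'-g'|\le\frac1{2n+2}\quad\text{on }\mathbb D.$$

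The polynomial $g_*$ vanishes at $\xi'$ and agrees with $g$ at the zeros of $\Omega$, counted with multiplicity. Starting from $g(z)=z$, we may therefore make $n+1$ such moves.

Form the numbers (5) with $\varepsilon=\rho$, and put $E=E_n(\rho,\delta)$. Let $l$ be the number of indices $i\le n$ with $\varepsilon_i\ge s$. Define

$$c_i=\kappa\prod_{j<i}\frac{c_j}2,$$

so that $c_1=\kappa$ and $c_{i+1}\le c_i/4$.

When the method chooses a node $x_i$ with $i\le l$, we apply (14) with $\Omega=\prod_{j<i}(z-x_j)$ and move the zero by $c_i\varepsilon_i$ directly away from $x_i$. We then answer with the exact value of the new $g^m$. Earlier answers remain exact.

The subsequent moves of this kind total at most $c_i\varepsilon_i/3$, so

$$|x_i-\xi|\ge c_i\varepsilon_i/2\tag{15}$$

remains true. Each move is permitted, because (15) for $j<i$ gives $\kappa|\Omega(\xi)|\ge c_i\varepsilon_1\cdots\varepsilon_{i-1}\ge c_i\varepsilon_i$. For $i>l$ we answer exactly and make no move.

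After the last answer, let $J$ consist of the indices $i\le l$ and the indices $i>l$ with $|x_i-\xi|\ge s$. Put $\Omega=\prod_{j\in J}(z-x_j)$. By (15) and Lemma 1,

$$\kappa|\Omega(\xi)|\ge c_{l+1}\varepsilon_1\cdots\varepsilon_l\,s^{n-l}=c_{l+1}E.$$

So we may make one more move, of length $d=c'\min\{\rho,E\}$, for any $0<c'\le c_{n+1}$. All the moves together have length less than $\rho$. The resulting $g_*^m$ agrees with the answers at the nodes indexed by $J$.

Let $i\notin J$. Then $|x_i-\xi|<s$ and $d\le E\le s$. For $j\in J$ we have $|x_j-\xi|\ge c_ns/2$, and hence $|x_i-x_j|\le C|\xi-x_j|$, where $C=C(m,n)$. Therefore $|g_*(x_i)-g(x_i)|\le Cd$, while $|g(x_i)|\le2s$. By (6),

$$|g_*(x_i)^m-g(x_i)^m|\le Cd\,s^{m-1}\le Cc'\delta.$$

For small $c'$, the answers are thus admissible for both $g^m$ and $g_*^m$. The zeros of these functions are $d$ apart, so $\hat x$ misses one of them by at least $d/2$.

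If $\rho\ge s_0$, then $l\ge2$. For the second assertion take $x_1=x_2=0$, and let the second answer be the exact derivative. Every later $\Omega$ has a double zero at $0$, so this answer is preserved, and the proof is otherwise unchanged. $\square$

**Corollary 1** *For small $\rho$ and $\delta$, the least worst-case error on $\mathcal F$ of a method using $n$ values of $f$ equals $\min\{\rho,E_n(\rho,\delta)\}$, up to constant factors. In particular, as $\rho\to0$, such a method can guarantee the error $O(\rho^{2^{n-1}})$ if and only if*

$$\delta=O\big(\rho^{(m+1)2^{n-2}}\big).$$

*Proof* Combine Remark 1 and Theorem 2. By (6), $E_n(\rho,\delta)=O(\rho^{2^{n-1}})$ exactly when $s=O(\rho^{2^{n-2}})$. Since $\delta=s^{m-1}E_n(\rho,\delta)$ and $E_n(\rho,\delta)\ge\rho^{2^{n-1}}$, this is equivalent to the stated bound on $\delta$. $\square$

## 4 Methods with first derivatives

Now let each of the $n$ evaluations be a value of $f$ or of $f'$, chosen adaptively and returned with error at most $\delta$. For $m=2$ the zero of $f'$ is simple, so we assume $m\ge3$. We also assume $n\ge3$ and $0<\delta<1$.

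Theorem 1, applied to $f'$, gives the limiting accuracy $O(\delta^{n/(m+n-2)})$. We show that a mixture of both kinds of values generally does better, and we find the best exponent. For integers $j$, put

$$\Lambda_j=\Big(1-\frac1j\Big)(2m+2n-3-j),\qquad \Lambda=\max_{j\ge m-1}\Lambda_j,\qquad \theta=1-\frac{m-2}\Lambda.\tag{16}$$

The difference $\Lambda_{j+1}-\Lambda_j=\frac{2m+2n-3}{j(j+1)}-1$ is negative for $j\ge m+n-3$. So the maximum occurs at some $j\le m+n-3$, and $\Lambda\ge\Lambda_{m+n-3}\ge m+n-2$.

Let $\sigma=\delta^{1/\Lambda}$ and $\eta=\delta^\theta=\delta/\sigma^{m-2}$. For $b=j-m+1\ge0$ and $\nu=n-b$, direct calculation gives

$$\sigma^b\big(\sigma^{1-1/j}\big)^{2\nu-1}=\sigma^{\Lambda_j-m+2}\ge\eta,\tag{17}$$

with equality when $\Lambda_j=\Lambda$. From this equality and $\Lambda\ge m+n-2$ we get

$$\sigma^{2n-1}\le\eta\le\sigma^n,\qquad \delta\le\sigma^{m+1}.\tag{18}$$

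To define the scheme, take a maximizing $j$, so that $\nu\ge2$, and set

$$R=\sigma^{1-1/j},\qquad B(z)=\prod_{i=1}^b(z+i\sigma).$$

Let $P$ be the monic orthogonal polynomial of degree $\nu-1$ for the weight $z^{m-1}B(z)$ on $[0,R]$. Let $t_1,\dots,t_{n-1}$ be the zeros of $BP$. Determine the polynomial $Q$ of degree at most $n-1$, and then $\hat x$, from

$$
\begin{gathered}
t_i^{m-2}Q(t_i)=\widetilde{f'}(x+t_i)\quad(1\le i<n),\qquad \int_0^Rz^{m-2}Q(z)\,dz=\tilde f(x+R),\\
\hat x=x-\frac{Q(0)}{(m-1)Q'(0)}.
\end{gathered}\tag{19}
$$

**Theorem 3** *Let $m,n\ge3$.*

*(a) For each $A>0$ there are $C,\delta_0>0$ such that, if $f\in\mathcal F$, $0<\delta\le\delta_0$ and $|x-\xi|\le A\delta^{n/(m+n-2)}$, then (19) is well defined and $|\hat x-\xi|\le C\delta^\theta$.*

*(b) There are $c,\delta_0>0$, depending only on $m,n$, with the following property. If $0<\delta\le\delta_0$ and $0<\rho\le\frac12$, every method using $n$ values of $f$ or $f'$ has worst-case error at least $c\min\{\rho,\delta^\theta\}$ on the functions $f\in\mathcal F$ with $|\xi|\le\rho$.*

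*Proof of (a)* Translate so that $x=0$. Then $|\xi|\le A\sigma^n$, and $|\xi|^2=O(\eta\sigma)$ by (18). Write

$$f(z)=p(z)+\int_0^zt^{m-2}G(t)\,dt,$$

where $p$ is the Taylor polynomial of degree $m-2$. The function $G$ is analytic and uniformly bounded on a fixed disc. With $a=\varphi(0)^m$,

$$G(0)=-m(m-1)a\xi+O(|\xi|^2),\qquad G'(0)=ma+O(|\xi|).\tag{20}$$

The coefficient of $z^k$ in $p$ is $O(|\xi|^{m-k})$. Hence $p(z)=O(\eta|z|^{m-1})$ and $p'(z)=O(\eta|z|^{m-2})$ for $|z|\ge\sigma$.

As $\delta\to0$ we have $\sigma/R\to0$. The zeros of $P$, divided by $R$, therefore tend to the zeros of the orthogonal polynomial for the weight $t^{m-1+b}$ on $[0,1]$. These limits are distinct and positive. By orthogonality,

$$S:=\int_0^Rz^{m-2}BP\,dz=\frac1{P(0)}\int_0^Rz^{m-2}BP^2\,dz,\qquad |S|\ge cR^{m+b+\nu-2}.$$

In particular $S\ne0$, so $Q$ exists and is unique.

Put $\Delta=G-Q$. The choice of $R$ gives $\delta=\eta R^{m-1}(R/\sigma)^b$. The error bounds and the estimates for $p$ now yield

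$$\Delta(t_i)=O(\eta),\qquad \int_0^Rz^{m-2}\Delta\,dz=O(\delta).$$

Let $I$ be the Lagrange interpolant of $\Delta$ at the $t_i$. There are $b$ nodes with spacing $\sigma$ and $\nu-1$ nodes with spacing of order $R$. Lagrange's formula thus gives $I=O(\eta)$ for $|z|\le\sigma$, and $I=O(\eta(R/\sigma)^b)$ for $|z|\le R$.

Write $\Delta=I+BPq$. Then $\int_0^Rz^{m-2}BPq\,dz=O(\delta)$. The function $q$ differs by a constant from the divided difference $G[t_1,\dots,t_{n-1},z]$, so its derivatives of orders $1,\dots,\nu$ are uniformly bounded near $0$. Hence

$$q(z)=q(0)+zq_1(z)+O(|z|^\nu),\qquad \deg q_1\le\nu-2.$$

By orthogonality, the term $zq_1$ contributes nothing to the integral. Therefore

$$|q(0)|\le C\Big(R^\nu+\frac{\delta}{R^{m+b+\nu-2}}\Big)=2CR^\nu,$$

where we used $\eta=\sigma^bR^{2\nu-1}$.

It follows that $\Delta(z)=O(\eta+\sigma^bR^{\nu-1}|z|)$ for $|z|\le\sigma$. By Cauchy's estimate,

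$$\Delta(0)=O(\eta),\qquad \Delta'(0)=O(\eta/\sigma+\sigma^bR^{\nu-1})=o(1).$$

Thus $Q'(0)$ is bounded away from zero, and (20) gives

$$|\hat x-\xi|\le C\big(\eta+|\xi|^2+|\xi|\eta/\sigma+|\xi|\sigma^bR^{\nu-1}\big).$$

Since $|\xi|\le A\sigma^n\le AR^\nu$, each term is $O(\eta)$. $\square$

*Proof of (b)* Run the method on $f_0(z)=z^m$ with exact answers, and let $x_1,\dots,x_n$ be its nodes. Call them $f$-nodes or $f'$-nodes according to the value requested. For each sufficiently small $\kappa>0$ we construct $f_1\in\mathcal F$ that matches these answers within $\delta$ and whose zero has modulus comparable to $\kappa\eta$. All constants depend only on $m,n$.

*Separation of the nodes.* Define

$$\mu(t)=\eta\,t^{m-1}\prod\max\{1,t/|x_i|\},$$

the product being over the $f'$-nodes with $|x_i|>\sigma$. This function is continuous and increasing, and $\mu(\sigma)=\delta\sigma$. So $\mu(t_0)=\delta$ for some $t_0$ with $\sigma<t_0\le\sigma^{(m-2)/(m-1)}$.

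Let $L$ be a large constant, to be fixed below. For one of the $n+1$ radii $\tau=L^kt_0$, $0\le k\le n$, there is no node with $\tau<|x_i|<L\tau$. Call a node *inner* if $|x_i|\le\tau$, and *outer* otherwise. We have $\delta\le\mu(\tau)\le C\delta$, and $\tau<\frac14$ for small $\delta$.

In each of the two cases below we find a polynomial $u$ such that

$$
\begin{gathered}
u(0)=\kappa\eta,\qquad |u(z)|\le C\kappa\quad(|z|\le2),\\
|u(z)|\le C\kappa\,\mu(t)\,t^{1-m}\quad(|z|\le2t,\ \sigma\le t\le\tau).
\end{gathered}\tag{21}
$$

By (18), the last bound is at most $C\kappa t^2$. For small $\kappa$, the contraction principle shows that $z+u(z)$ has a zero $\xi_1$ with $\kappa\eta/2\le|\xi_1|\le2\kappa\eta$. Moreover $z+u(z)=(z-\xi_1)(1+O(\kappa))$ on $\mathbb D$.

*Case 1: there is no outer $f$-node.* Put $u=\kappa\eta\prod(1-z/x_i)$, with the same index set as in $\mu$. Then (21) holds, since $\eta\le\sigma^n$. Let

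$$f_1(z)=\int_{\xi_1}^zm\,(w+u(w))^{m-1}dw=(z-\xi_1)^m(1+O(\kappa)).$$

For small $\kappa$ this belongs to $\mathcal F$. We have $f_1'=f_0'$ at the $f'$-nodes with $|x_i|>\sigma$.

By (21), $|f_1'-f_0'|\le C\kappa\mu(t)/t$ for $|z|\le t$ and $\sigma\le t\le\tau$. Taking $t=\sigma$ bounds the difference at the remaining $f'$-nodes by $C\kappa\delta$. Taking $t=\tau$ and integrating from $\xi_1$ gives

$$|f_1-f_0|\le|\xi_1|^m+C\kappa\mu(\tau)\le C\kappa\delta$$

at all $f$-nodes.

*Case 2: there is an outer $f$-node.* Let $y_1,\dots,y_b$ be the $f'$-nodes with $\sigma<|y_i|\le\tau$. Put $j=m-1+b$ and $\nu=n-b\ge1$. From

$$\delta\le\mu(\tau)\le\eta\,\tau^{m-1}(\tau/\sigma)^b$$

we get $\tau\ge\sigma^{1-1/j}$. By (17),

$$\eta\le\sigma^b\tau^{2\nu-1}.\tag{22}$$

Use the variable $w=z/\tau$. Let $V(w)=\prod_{i=1}^b(w-y_i/\tau)$. Let $\omega(w)$ be the product of the factors $1-\tau w/x_i$, taken once for each outer $f$-node and twice for each outer $f'$-node. Then $\deg\omega\le2\nu-1$, and $\omega-1$ has coefficients $O(1/L)$. Define

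$$Tq=(m-1)\omega q+w(\omega q)',\qquad T_0q=(m-1)q+wq'.$$

The operator $T_0$ is invertible on polynomials of degree at most $b$, and $T-T_0=O(1/L)$ there.

We seek $q=T_0^{-1}(V+p)$, with $\deg p<b$, such that $V$ divides $Tq$. Since $V$ is monic with zeros in the closed unit disc, quotient and remainder modulo $V$ are uniformly bounded operators on polynomials of degree at most $2n$. The divisibility condition is therefore an affine equation for $p$. Its linear part is the identity plus $O(1/L)$, and its constant term is $O(1/L)$.

For large $L$, which we now fix, this equation has a solution $p=O(1/L)$. Then $Tq=V\cdot(1+O(1/L))$ for $|w|\le2$. In particular $|q(0)|$ is comparable to $|V(0)|\ge(\sigma/\tau)^b$. Set

$$u(z)=\kappa\eta\,\frac{\omega(z/\tau)\,q(z/\tau)}{q(0)}.$$

For $|z|\le2$ we have $|u|\le C\kappa\eta\,\tau^{1-2\nu}\sigma^{-b}\le C\kappa$ by (22). For $|z|\le2\tau$, the formula for $Tq$ gives

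$$|(z^{m-1}u)'|\le C\kappa\eta\,|z|^{m-2}\prod_{i=1}^b|1-z/y_i|.\tag{23}$$

Integration from $0$ yields $|u(z)|\le C\kappa\eta\prod(1+|z|/|y_i|)$, which completes (21).

Let $f_1=(z+u)^m\in\mathcal F$. At the outer nodes it reproduces the answers exactly, by the choice of $\omega$. At an inner node $x_i$, put $t=\max\{|x_i|,\sigma\}$ and write

$$f_1-f_0=mz^{m-1}u+N.$$

For $|z|\le2t$, (21) gives $|z^{m-1}u|\le C\kappa\delta$ and $|N|\le Ct^{m-2}|u|^2\le C\kappa\delta t$. Hence $|f_1-f_0|\le C\kappa\delta$ at $x_i$, and $|N'(x_i)|\le C\kappa\delta$ by Cauchy's estimate.

By (23), $(z^{m-1}u)'$ vanishes at the $y_i$ and is at most $C\kappa\eta\sigma^{m-2}=C\kappa\delta$ in modulus for $|z|\le\sigma$. So $|f_1'-f_0'|\le C\kappa\delta$ at every inner $f'$-node.

*Conclusion.* In both cases take $\kappa=\kappa_0\min\{1,\rho/\eta\}$, with $\kappa_0$ a small constant. Then $|\xi_1|\le\rho$, and the answers are admissible for both $f_0$ and $f_1$. For one of them the error is at least $|\xi_1|/2\ge\frac14\kappa_0\min\{\rho,\eta\}$. $\square$

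## 5 Comparison of the methods

Table 2 lists the exponent $a$ in the accuracy $O(\delta^a)$ for four evaluations per step. The multiplicities $2$, $3$ and $50$ occur in the test problems of [4]. The entries come from the formulas above and are not numerical measurements.

**Table 2** Accuracy exponents for $n=4$

| $m$ | Possible stall of (2) | Scheme (7)–(8), values of $f$ | Scheme (19), values of $f$ and $f'$ |
|---|---|---|---|
| $2$ | $1/2$ | $4/5$ | not applicable |
| $3$ | $1/3$ | $2/3$ | $13/16$ |
| $4$ | $1/4$ | $4/7$ | $19/27$ |
| $m\ge5$ | $1/m$ | $4/(m+3)$ | $7/(m+6)$ |
| $50$ | $1/50$ | $4/53$ | $1/8$ |

Let $x$ be any point with $|f(x)|\le\delta$, where $\delta>0$ is small, so that (2) may stall at $x$. Then $|x-\xi|\le Ms_0$. By Theorem 1, a single four-point step of (7)–(8) reduces the error to $O(\delta^{4/(m+3)})$.

## 6 Conclusions

The eighth-order theorem of [4] has been extended to inexact data and to any number $n$ of evaluations, for a known error level and a sufficiently large parameter $K$. For values of $f$, the best worst-case error of one deterministic step is $\min\{\rho,E_n(\rho,\delta)\}$ up to constant factors, and the proposed family attains it. This gives the precision needed for the order $2^{n-1}$, as well as the limiting accuracy $\delta^{n/(m+n-1)}$.

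For arbitrary mixtures of $f$ and $f'$, with $m,n\ge3$, the limiting exponent is the number $\theta$ in (16). We have not determined the error of such mixed methods at intermediate precisions, and the constants have not been optimized.
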